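\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{main}{Main Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{keyLem}{Key-Lemma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\textbf{\Large THE SHARP EXPONENT $\bm{4/7}$ FOR THE\\ ENERGY ERROR OF REGULARIZED\\[0.7ex] 1D STATE-SYSTEMS OF KWC TYPE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract.} We determine how fast the regularized one-dimensional Kobayashi--Warren--Carter state-systems with dynamic boundary conditions approach the singular one. Kubota, Nakayashiki and Shirakawa proved convergence in the energy space without a rate, and the usual monotonicity argument gives the order $\eps^{1/2}$. We keep their assumptions, which include a fixed positive viscosity, the homogeneous Dirichlet condition for the orientation angle, and $H^1$ initial data. We prove that the error in $L^2(0,T;H^1)$ is $O(\eps^{4/7}|\log\eps|^{10/7})$, uniformly on bounded sets of $L^2$ controls. If all three controls act on the system, then for every initial state a bounded family of controls produces an error of at least $c\,\eps^{4/7}$, and one fixed control does so up to a logarithm. In the same sense, the sharp exponent for the gradient of the angle in $L^2(0,T;L^r)$ is $\min\{\frac23,\frac27(1+\frac2r)\}$ for every $1\le r\le\infty$. The upper bounds come from a weak-$L^{3/2}$ gradient estimate for conservation laws whose flux may point uphill where the gradient is small.

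\medskip
\noindent
{\small Keywords: KWC system, dynamic boundary condition, singular diffusion, regularization error, lower bound, level sets.}

\section*{Introduction}

Fix $0<T<\infty$, and write $\Omega:=(0,1)$, $\Gamma:=\{0,1\}$, $Q:=(0,T)\times\Omega$ and $\Sigma:=(0,T)\times\Gamma$. For $\eps\ge0$, put $f_\eps(\xi):=\sqrt{\eps^2+\xi^2}$. The optimal control problems of Kubota--Nakayashiki--Shirakawa \cite{KNS} are governed by the following state-systems.

\medskip
\noindent(S)$_\eps$\quad Find $[\bm\eta,\theta]=[\eta,\eta_\Gamma,\theta]$, with a given initial value $[\bm\eta_0,\theta_0]$, such that
\begin{equation}\label{S1}
\begin{cases}
\partial_t\eta-\partial_x^2\eta+g(\eta)+\alpha'(\eta)f_\eps(\partial_x\theta)=Lu&\text{in }Q,\\
\partial_t\eta_\Gamma+\partial_n\eta=L_\Gamma u_\Gamma,\quad \eta|_\Gamma=\eta_\Gamma&\text{on }\Sigma,
\end{cases}
\end{equation}
\begin{equation}\label{S2}
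\begin{cases}
\alpha_0(t,x)\partial_t\theta-\partial_x\bigl(\alpha(\eta)\zeta+\nu^2\partial_x\theta\bigr)=Mv,\quad \zeta\in\partial f_\eps(\partial_x\theta)&\text{in }Q,\\
\theta=0&\text{on }\Sigma.
\end{cases}
\end{equation}
Here $\partial_n$ is the outward derivative, $\nu>0$, and $\bm c=[u,u_\Gamma,v]$ is a square integrable control. The unknowns $\eta$ and $\theta$ are the orientation order and the orientation angle in the grain boundary model of Kobayashi--Warren--Carter \cite{KWC}. The singular system (S)$_0$ describes grains as facets of $\theta$, while adjoint equations are available for $\eps>0$.

Let $[\bm\eta^\eps,\theta^\eps]$ denote the solution. The passage from $\eps>0$ to $\eps=0$ in \cite{KNS}, as in the earlier work \cite{AKSY}, rests on the strong convergence of these solutions in $L^2(0,T;H^1)$. By \cite[Main Theorem 1]{KNS}, this holds even along weakly convergent controls, so it is uniform on bounded sets of controls. No rate is given there. For $1\le r\le\infty$, we measure the error by
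\begin{equation}\label{Er}
E_r(\eps;\bm c):=|\eta^\eps-\eta^0|_{L^2(0,T;H^1(\Omega))}+|\partial_x(\theta^\eps-\theta^0)|_{L^2(0,T;L^r(\Omega))},
\end{equation}
where both systems have the same initial value and the same control $\bm c$. Thus $E_2$ is the energy error. We address two questions:
\begin{itemize}
\item[$\sharp\,1)$] which rate holds for all controls in a bounded set;
\item[$\sharp\,2)$] which controls prevent any further improvement.
\end{itemize}

Concerning $\sharp\,1)$, monotonicity and the bound $|f_\eps-f_0|\le\eps$ give the order $\eps^{1/2}$. This estimate is classical for Bingham fluids \cite{GLT}, and it remains the standard one for variational inequalities of the second kind; see e.g.\ \cite{Gw}. Error analyses for the related evolution problems are in \cite{FP,Zh}. We know of no better estimate in the energy norm that covers all $L^2$ forces, even for the one-dimensional parabolic Bingham equation. Concerning $\sharp\,2)$, the closest work is that of Frigaard--Nouar \cite{FN}. They showed that regularized laws perform worst where the stress stays near the yield value, and our examples use this idea. At the yield value the regularized law gives a gradient of size $\eps^{2/3}$. That pointwise scale is not new, and one might expect it to be the order of $E_2$.

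The true order of $E_2$ is neither $\eps^{1/2}$ nor $\eps^{2/3}$. Let
\begin{equation}\label{gamma}
\gamma(r):=\min\Bigl\{\frac23,\ \frac27\Bigl(1+\frac2r\Bigr)\Bigr\},\quad\text{so that }\gamma(\tfrac32)=\tfrac23,\ \ \gamma(2)=\tfrac47,\ \ \gamma(\infty)=\tfrac27 .
\end{equation}
Under the assumptions of \cite{KNS}, recalled in Section 3, our results are as follows.
\begin{description}
\item[Main Theorem 1 (Upper bounds).] On bounded sets of $H^1$ initial values and $L^2$ controls, $E_r$ is $O(\eps^{\gamma(r)})$ up to a power of $|\log\eps|$.
\item[Main Theorem 2 (Lower bounds).] If $L,L_\Gamma,M>0$, two statements hold for every $H^1$ initial value.
\item[\quad(II-A)] On a sufficiently large ball of controls, $\sup_{\bm c}E_r\ge c\,\eps^{\gamma(r)}$.
\item[\quad(II-B)] Some control independent of $\eps$ has $E_r\ge c\,\eps^{\gamma(r)}|\log\eps|^{-4/7}$.
\end{description}
We do not know whether the logarithms in Main Theorem 1 can be removed.

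The exponent $4/7$ comes from the Dirichlet condition, which forces $\int_\Omega\partial_x\theta\,dx=0$. Suppose that $\theta^0=0$, and that its field $\zeta$ equals $-1$ on half of $\Omega$ and touches $+1$ at one point. If the regularization shifts the flux by $h>0$, then $\theta^\eps$ descends by about $\eps/\sqrt h$ on that half. It must climb back near the touching point, with slope about $h$. A bounded $L^2$ control can confine this climb to a width $h^2$. The balance $h^3=\eps/\sqrt h$ gives $h=\eps^{2/7}$ and an energy error $h^2=\eps^{4/7}$.

The harder task is to show that no time-dependent control does worse. The error satisfies an equation with measurable coefficients whose ellipticity ratio has no uniform bound. For such equations, $L^p$ gradient estimates fail in general for every $p\ne2$, even in one space dimension \cite{Kr,DL}. We construct Lyapunov functionals which see only the level sets where the error is steep. They draw on three classical ideas: integration over level sets \cite{Ta}, regularization by a supremum \cite{LL}, and the counting of oscillations \cite{Ma}.

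Section 1 fixes the notation, Section 2 contains the auxiliary results, and Section 3 gives the precise statements. Sections 4 and 5 prove the Main Theorems. The weak-$L^{3/2}$ estimate, Theorem \ref{weak}, is proved in the appendix, Section 6.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Function spaces.}}}
As in \cite{KNS}, $|\cdot|_X$ is the norm of $X$, and
\begin{gather*}
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H_0^1(\Omega),\quad \mathbb X:=H\times\mathbb R^2,\\
\mathbb W:=\{[w,w|_\Gamma]:w\in V\},\quad \mathscr H:=L^2(0,T;H),\quad \mathfrak X:=L^2(0,T;\mathbb X).
\end{gather*}
Controls belong to $\mathfrak X\times\mathscr H$. Elements of $V$ are identified with their continuous representatives. We write $|E|$ for the Lebesgue measure of a set $E$, and $\chi_E$ for its characteristic function. A \emph{dyadic} number is an integer power of $2$. The letters $c,C$ denote positive constants independent of $\eps$.

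\medskip
\noindent\underline{\textbf{\textit{Elementary facts.}}}
For $\eps>0$,
\begin{equation}\label{felem}
\bigl|f_\eps(\xi)-|\xi'|\bigr|\le\eps+|\xi-\xi'|\quad(\xi,\xi'\in\mathbb R),\qquad 1-\frac{\eps^2}{2\xi^2}\le f_\eps'(\xi)\le1\quad(\xi>0).
\end{equation}
For $w\in C^1(J)$ and a Borel function $F\ge0$, the area formula reads
\begin{equation}\label{area}
\int_JF|w'|\,dx=\int_{\mathbb R}\ \sum_{x\in J:\ w(x)=k,\ w'(x)\ne0}F(x)\,dk .
\end{equation}
If a function $k$ on an interval $I$ satisfies $k(y')-k(y)\ge y'-y$ for $y'>y$, then its inverse is $1$-Lipschitz. Therefore
\begin{equation}\label{expand}
\int_IF(k(y))\,dy\le\int_{\mathbb R}F(k)\,dk\quad\text{for every Borel function }F\ge0 .
\end{equation}

\section{Auxiliary results}

\subsection{A weak-type estimate for the gradient}

In the next theorem, $e$ plays the role of the error and $s$ that of the difference of the fluxes. Note that $s$ may have the wrong sign where $|\partial_xe|$ is of order $\eps^{2/3}$ or less.

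\begin{theorem}\label{weak}
For each $N\ge1$ there are $C>0$ and $\eps_*>0$, depending only on $N$ and $T$, with the following property. Let $0<\eps\le\eps_*$, and assume:
\begin{itemize}
\item[\rm(h1)] $a\in W^{1,\infty}(Q)$, $1/N\le a\le N$ and $|\partial_ta|\le N$;
\item[\rm(h2)] $e\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0)$, $e(0)=0$, and $q:=\partial_xe$ satisfies $|q|_{L^\infty(0,T;H)}+|\partial_xq|_{\mathscr H}\le N$;
\item[\rm(h3)] for a.e.\ $t$ there is $s(t)\in V$ such that $a\,\partial_te=\partial_xs$, and
\[
s\sgn q\ge\frac{|q|}{N}-\frac{N\eps^2}{q^2}\quad\text{at every point of $\overline\Omega$ where }q\ne0 .
\]
\end{itemize}
Then there is a function $\omega\ge\eps$ with $|\omega|_{L^2(0,T)}\le C\eps|\log\eps|^{5/2}$ such that, for a.e.\ $t$,
\begin{equation}\label{weaktype}
\bigl|\{x\in\Omega:|q(t,x)|>h\}\bigr|\le\omega(t)\,h^{-3/2}\quad\text{for all }h>0 .
\end{equation}
\end{theorem}

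\begin{corollary}\label{cor}
In the setting of Theorem \ref{weak}, for $1\le r\le\infty$ with $r\ne3/2$,
\[
|q|_{L^2(0,T;L^r(\Omega))}\le C(N,T,r)\bigl(\eps|\log\eps|^{5/2}\bigr)^{\gamma(r)} .
\]
For $r=3/2$, the same holds with $7/2$ in place of $5/2$.
\end{corollary}

\begin{proof}
Fix $t$. For $r<3/2$, \eqref{weaktype} and $|\Omega|=1$ give $|q|_{L^r}\le C\omega^{2/3}$. For $r=3/2$, we split at the levels $\eps$ and $\eps^{-2}$ and obtain
\[
\int_\Omega|q|^{3/2}dx\le\eps^{3/2}+\tfrac92\omega|\log\eps|+\eps N^2\le C\omega|\log\eps| .
\]
Now let $r>3/2$, and suppose $S:=|q|_{L^\infty}>0$. Since $q$ vanishes somewhere, there is an open interval on which $|q|>S/2$, with the values $S$ and $S/2$ at its ends. Its length is at least $S^2/(4|\partial_xq|_H^2)$. Hence \eqref{weaktype} gives $S^{7/2}\le C\omega|\partial_xq|_H^2$. For finite $r$ it also gives $|q|_{L^r}^r\le C\omega S^{r-3/2}$. Therefore
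\[
|q|_{L^r}\le C\,\omega^{\gamma(r)}\,|\partial_xq|_H^{\frac47-\frac6{7r}}\qquad(3/2<r\le\infty).
\]
The two exponents add up to less than $1$. In every case, H\"older's inequality in time completes the proof.
\end{proof}

\subsection{The inverse of the regularized flux law}

Fix $b>0$. Let $\Xi_\eps$ be the inverse of $\xi\mapsto f_\eps'(\xi)+\xi/b$. It is an odd increasing homeomorphism of $\mathbb R$.

\begin{lemma}\label{inv}
For $\eps,d>0$,
\begin{gather}
bd\le\Xi_\eps(1+d)\le2bd+\frac{\eps}{\sqrt d},\qquad \Xi_\eps(1-d)\le\frac\eps{\sqrt d},\label{inv1}\\
\Xi_\eps(1-d)\ge\frac{\eps}{4\sqrt d}\quad\text{if }(\eps/b)^{2/3}\le d\le\tfrac1{16}.\label{inv2}
\end{gather}
In particular, $c\,\eps^{2/3}\le\Xi_\eps(1)\le C\eps^{2/3}$ for small $\eps$.
\end{lemma}

\begin{proof}
By \eqref{felem}, $f_\eps'\le1$ everywhere and $f'_\eps(\xi)\ge1-d/2$ for $\xi\ge\eps/\sqrt d$. This gives \eqref{inv1}. For $\xi=\eps/(4\sqrt d)$ and $d$ as in \eqref{inv2}, we have $f'_\eps(\xi)=(1+16d)^{-1/2}\le1-4d$ and $\xi/b\le d/4$. This gives \eqref{inv2}. For the last claim, take $d=(\eps/b)^{2/3}$.
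\end{proof}

\section{Main Theorems}

Our standing assumptions are those imposed on the state-system in \cite{KNS}.
\begin{itemize}
\item[(A0)] $\nu>0$ and $L,L_\Gamma,M\ge0$ are constants.
\item[(A1)] $\alpha\in C^2(\mathbb R)$ is convex, $\alpha'(0)=0$, and $\alpha$ and $\alpha\alpha'$ are Lipschitz. Also $\alpha_0\in W^{1,\infty}(Q)$, and both $\alpha$ and $\alpha_0$ have positive infimum.
\item[(A2)] $g\in C^1(\mathbb R)$ is Lipschitz and has a primitive $G\ge0$.
\end{itemize}

\begin{proposition}[{\cite[Main Theorem 1 (I-A), Proposition 1, Section 4]{KNS}}]\label{wp}
Assume {\rm(A0)--(A2)}. Let $\eps\ge0$, $[\bm\eta_0,\theta_0]\in\mathbb W\times V_0$ and $\bm c\in\mathfrak X\times\mathscr H$. Then {\rm(S)}$_\eps$ has a unique solution in $W^{1,2}(0,T;\mathbb X\times H)\cap L^\infty(0,T;\mathbb W\times V_0)$. Here \eqref{S1} is tested in $\mathbb W$, and \eqref{S2} means that $Mv-\alpha_0\partial_t\theta$ is, for a.e.\ $t$, a subgradient at $\theta(t)$ of
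\[
\psi\in V_0\mapsto\int_\Omega\Bigl(\alpha(\eta(t))f_\eps(\partial_x\psi)+\frac{\nu^2}2|\partial_x\psi|^2\Bigr)dx .
\]
The energy $\mathcal F:=\int_\Omega\bigl(\frac12|\partial_x\eta|^2+G(\eta)+\alpha(\eta)f_\eps(\partial_x\theta)+\frac{\nu^2}2|\partial_x\theta|^2\bigr)dx$ is absolutely continuous in time, and
\begin{equation}\label{energy}
|\partial_t\bm\eta|_{\mathbb X}^2+|\sqrt{\alpha_0}\,\partial_t\theta|_H^2+\mathcal F'=([Lu,L_\Gamma u_\Gamma],\partial_t\bm\eta)_{\mathbb X}+(Mv,\partial_t\theta)_H .
\end{equation}
\end{proposition}

Recall $E_r$ and $\gamma(r)$ from \eqref{Er} and \eqref{gamma}.

\begin{main}\label{M1}
Assume {\rm(A0)--(A2)}, and let $K>0$ and $1\le r\le\infty$. There are $C,\eps_*>0$ such that, whenever
\begin{equation}\label{ball}
|[\bm\eta_0,\theta_0]|_{\mathbb W\times V_0}\le K,\qquad|\bm c|_{\mathfrak X\times\mathscr H}\le K,
\end{equation}
and $0<\eps\le\eps_*$, we have
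\[
E_r(\eps;\bm c)\le C\bigl(\eps|\log\eps|^{5/2}\bigr)^{\gamma(r)}\quad\text{if }r\ne3/2 .
\]
For $r=3/2$, this holds with $7/2$ in place of $5/2$. In particular, $E_2\le C\eps^{4/7}|\log\eps|^{10/7}$.
\end{main}

\begin{main}\label{M2}
Assume {\rm(A0)--(A2)} and $L,L_\Gamma,M>0$. Fix any $[\bm\eta_0,\theta_0]\in\mathbb W\times V_0$ and $1\le r\le\infty$.
\begin{itemize}
\item[\rm(II-A)] There are $K,c>0$ such that, for all sufficiently small $\eps>0$,
\[
\sup\bigl\{E_r(\eps;\bm c):|\bm c|_{\mathfrak X\times\mathscr H}\le K\bigr\}\ge c\,\eps^{\gamma(r)} .
\]
\item[\rm(II-B)] There are $\bm c\in\mathfrak X\times\mathscr H$ and $c>0$ such that, for all sufficiently small $\eps>0$,
\[
E_r(\eps;\bm c)\ge c\,\eps^{\gamma(r)}|\log\eps|^{-4/7}.
\]
\end{itemize}
\end{main}

\begin{remark}
The adjoint systems of \cite{KNS} contain the coefficient $\alpha''(\eta^\eps)f_\eps(\partial_x\theta^\eps)$. If $\alpha''$ is positive and locally Lipschitz, its error in $\mathscr H$ obeys the same bounds as $E_2$. The upper bound follows from Main Theorem \ref{M1}, \eqref{felem} and $V\subset C(\overline\Omega)$. For the lower bounds, the examples of Section 5 have $\theta^0=0$ for $t\ge T/2$, and the quantity bounded from below there is $|\partial_x\theta^\eps|_{L^2(T/2,T;H)}$.
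\end{remark}

\begin{remark}
If $g=0$, $\bm\eta_0=0$, $u=0$ and $u_\Gamma=0$, then $\eta^\eps\equiv0$. For constant $\alpha_0$, \eqref{S2} then describes the flow of a Bingham fluid in a channel. When $g=0$ and $\bm\eta_0=0$, the controls of Section 5 have $u=0$ and $u_\Gamma=0$. Hence both Main Theorems apply to this flow.
\end{remark}

\begin{remark}
Both theorems compare two states driven by the same control. Main Theorem \ref{M1} therefore bounds the change in the state when a control computed for (S)$_\eps$ is applied to (S)$_0$. We make no claim about the rate at which optimal controls converge.
\end{remark}

\section{Proof of Main Theorem \ref{M1}}

We compare both $\theta^\eps$ and $\theta^0$ with an intermediate function $\tilde\theta^\eps$. It solves \eqref{S2} with the given $\eps>0$ and initial value $\theta_0$, but with $\eta$ frozen at $\eta^0$.

\begin{keyLem}\label{reg}
Assume \eqref{ball} and $0\le\eps\le1$. Then $[\bm\eta^\eps,\theta^\eps]$ is uniformly bounded in the class of Proposition \ref{wp}. Equation \eqref{S2} holds a.e.\ for some $\zeta\in L^\infty(Q)$, the flux $\sigma:=\alpha(\eta^\eps)\zeta+\nu^2\partial_x\theta^\eps$ lies in $L^2(0,T;V)$, and $|\partial_x^2\theta^\eps|_{\mathscr H}\le C$. For $\eps>0$, the function $\tilde\theta^\eps$ exists and has the same properties as $\theta^\eps$, with $\eta^0$ in place of $\eta^\eps$.
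\end{keyLem}

\begin{proof}
The first bound follows from \eqref{energy}. Integrate the subgradient inequality in time. The resulting functional is a continuous convex integral on $\mathscr H$ composed with $\partial_x:L^2(0,T;V_0)\to\mathscr H$. The chain rule for subdifferentials therefore provides $\zeta$, and $\partial_x\sigma=\alpha_0\partial_t\theta^\eps-Mv$ is bounded in $\mathscr H$.

If $\sigma_i\in\nu^2\xi_i+a_i\,\partial f_\eps(\xi_i)$ with $a_i>0$, $i=1,2$, then monotonicity and $|\partial f_\eps|\le1$ give $\nu^2|\xi_1-\xi_2|\le|\sigma_1-\sigma_2|+|a_1-a_2|$. Applied to difference quotients in $x$, this yields
\[
\nu^2|\partial_x^2\theta^\eps|_H\le|\partial_x\sigma|_H+|\partial_x\alpha(\eta^\eps)|_H .
\]

We construct $\tilde\theta^\eps$ by Galerkin's method. Testing the equation of an approximation $\vartheta$ by $\partial_t\vartheta$ gives
\begin{align*}
|\sqrt{\alpha_0}\,\partial_t\vartheta|_H^2&+\frac d{dt}\int_\Omega\Bigl(\alpha(\eta^0)f_\eps(\partial_x\vartheta)+\frac{\nu^2}2|\partial_x\vartheta|^2\Bigr)dx\\
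&\le(Mv,\partial_t\vartheta)_H+C|\partial_t\eta^0|_H\bigl(1+|\partial_x\vartheta|_H\bigr).
\end{align*}
Gronwall's lemma bounds $\vartheta$ in $W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0)$. The operator is monotone and continuous, so Minty's argument identifies the limit as a solution. The bound for $\partial_x^2\tilde\theta^\eps$ follows as above.
\end{proof}

The next estimate is the monotonicity computation of \cite[Key-Lemma 1]{KNS}, with a source term in $L^1(\Omega)$.

\begin{keyLem}\label{stab}
Let $\eps>0$ and $0\le t_0<T$. Let $[\bm\eta_i,\theta_i]$, $i=1,2$, solve \eqref{S1}--\eqref{S2} on $(t_0,T)$. Suppose that their right-hand sides agree, except that those of the first equation of \eqref{S1} differ by $\varrho\in\mathscr H$. Then the difference $[\bm p,z]=[p,p_\Gamma,z]$ of the solutions satisfies
\[
|p|_{L^2(t_0,T;V)}+|\partial_xz|_{L^2(t_0,T;H)}\le C\bigl(|\bm p(t_0)|_{\mathbb X}+|z(t_0)|_H+|\varrho|_{L^2(0,T;L^1(\Omega))}\bigr),
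\]
where $C$ depends only on $T,\nu,\alpha,\alpha_0,g$.
\end{keyLem}

\begin{proof}
Test the differences of the equations by $\bm p$ and $z$. Since $\alpha'$ and $f'_\eps$ are nondecreasing and $|f_\eps'|\le1$, each of the products
\begin{gather*}
\bigl(\alpha'(\eta_1)f_\eps(\partial_x\theta_1)-\alpha'(\eta_2)f_\eps(\partial_x\theta_2)\bigr)p,\\
\bigl(\alpha(\eta_1)f'_\eps(\partial_x\theta_1)-\alpha(\eta_2)f'_\eps(\partial_x\theta_2)\bigr)\partial_xz
\end{gather*}
is at least $-|\alpha'|_{L^\infty}|p||\partial_xz|$. Also $|(\varrho,p)_H|\le\sqrt2|\varrho|_{L^1}|p|_V$. By Young's inequality, $Y:=|\bm p|_{\mathbb X}^2+|\sqrt{\alpha_0}z|_H^2$ satisfies
\[
Y'+|p|_V^2+\nu^2|\partial_xz|_H^2\le C\bigl(Y+|\varrho|_{L^1}^2\bigr).
\]
Gronwall's lemma gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem \ref{M1}}]
Put $e:=\tilde\theta^\eps-\theta^0$, $q:=\partial_xe$ and $a:=\alpha_0$. Let $\zeta^0$ be the field $\zeta$ of $\theta^0$. Then $a\,\partial_te=\partial_xs$, where
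\[
s=\nu^2q+\alpha(\eta^0)\bigl(f'_\eps(\partial_x\tilde\theta^\eps)-\zeta^0\bigr).
\]
Consider a point with $q>0$. If $\partial_x\theta^0<0$, then $\zeta^0=-1$ and the bracket is nonnegative. If $\partial_x\theta^0\ge0$, then $\partial_x\tilde\theta^\eps\ge q$, and the bracket is at least $-\eps^2/(2q^2)$ by \eqref{felem}. The case $q<0$ is symmetric. Since $s(t)$ and $q(t)$ are continuous, the resulting inequality holds at every point where $q\neq0$. By Key-Lemma \ref{reg}, (h1)--(h3) thus hold with an $N$ that is uniform under \eqref{ball}. Corollary \ref{cor} gives the asserted bound for $q$.

Write $\delta:=\eps|\log\eps|^{5/2}$. The triplet $[\bm\eta^0,\tilde\theta^\eps]$ solves (S)$_\eps$ with the extra source
\[
\varrho=\alpha'(\eta^0)\bigl(f_\eps(\partial_x\tilde\theta^\eps)-|\partial_x\theta^0|\bigr),\qquad|\varrho|\le C(\eps+|q|).
\]
Key-Lemma \ref{stab} and Corollary \ref{cor} with $r=1$ give
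\[
|\eta^\eps-\eta^0|_{L^2(0,T;V)}+|\partial_x(\theta^\eps-\tilde\theta^\eps)|_{\mathscr H}\le C\delta^{2/3}.
\]
This settles the case $r\le2$. For $r>2$, apply the inequality $|w|_{L^r}\le C|w|_H^{1/2+1/r}|w|_V^{1/2-1/r}$ to $w=\partial_x(\theta^\eps-\tilde\theta^\eps)$. By Key-Lemma \ref{reg},
\[
|w|_{L^2(0,T;L^r)}\le C\delta^{\frac23(\frac12+\frac1r)}\le C\delta^{\frac47(\frac12+\frac1r)}=C\delta^{\gamma(r)}.\qedhere
\]
\end{proof}

\section{Proof of Main Theorem \ref{M2}}

We first steer the singular system to zero. Let $[\hat{\bm\eta},\hat\theta]$ solve (S)$_0$ with the given initial value and zero control, and let $\hat\zeta$ be its field. By Key-Lemma \ref{reg}, $\hat\zeta\in L^\infty(Q)\cap L^2(0,T;V)$. On $(0,T/2)$, put $\varsigma(t):=1-2t/T$ and $[\bm\eta,\theta]:=\varsigma[\hat{\bm\eta},\hat\theta]$. Then $\hat\zeta\in\partial f_0(\partial_x\theta)$, so $[\bm\eta,\theta]$ solves (S)$_0$ for the square integrable control given by
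\begin{align*}
Lu&=\varsigma'\hat\eta-\varsigma\bigl(g(\hat\eta)+\alpha'(\hat\eta)|\partial_x\hat\theta|\bigr)+g(\eta)+\alpha'(\eta)|\partial_x\theta|,\\
L_\Gamma u_\Gamma&=\varsigma'\hat\eta_\Gamma,\qquad Mv=\alpha_0\partial_t\theta-\partial_x\bigl(\alpha(\eta)\hat\zeta+\nu^2\partial_x\theta\bigr).
\end{align*}
Given $\zeta\in V$ with $|\zeta|\le1$, continue this control on $(T/2,T)$ by
\[
Lu=g(0),\qquad u_\Gamma=0,\qquad Mv=-\alpha(0)\zeta' .
\]
Call the result $\bm c_\zeta$. Its norm is at most $C(1+|\zeta'|_H)$. By uniqueness, the solution of (S)$_0$ for $\bm c_\zeta$ vanishes on $[T/2,T]$.

Take $b:=\alpha(0)/\nu^2$ in Lemma \ref{inv}. There is a unique $\kappa\in\mathbb R$ with $\int_\Omega\Xi_\eps(\zeta+\kappa)\,dx=0$. Define $\phi\in V_0$ by
\[
\phi'=\Xi_\eps(\zeta+\kappa).
\]
Since $\alpha'(0)=0$, the triplet $[0,0,\phi]$ is a stationary solution of \eqref{S1}--\eqref{S2} on $(T/2,T)$.

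\begin{keyLem}\label{transfer}
For the control $\bm c_\zeta$ and every interval $I\subset\overline\Omega$,
\begin{equation}\label{tr}
|\phi'|_{L^1(I)}\le C|I|^{1-\frac1r}|\partial_x\theta^\eps|_{L^2(T/2,T;L^r)}+C|I|^{\frac12}\bigl(E_1(\eps;\bm c_\zeta)+|\phi|_H\bigr),
\end{equation}
where $C$ is independent of $\eps$, $\zeta$ and $I$.
\end{keyLem}

\begin{proof}
The solution of (S)$_0$ vanishes after $T/2$. Hence some $t_0\in(T/2,3T/4)$ satisfies $|\bm\eta^\eps(t_0)|_{\mathbb X}+|\theta^\eps(t_0)|_H\le CE_1$. Key-Lemma \ref{stab} then gives
\[
|\partial_x\theta^\eps-\phi'|_{L^2(t_0,T;H)}\le C(E_1+|\phi|_H).
\]
It remains to take the $L^2(3T/4,T)$ norm of the inequality
\[
|\phi'|_{L^1(I)}\le|I|^{1-\frac1r}|\partial_x\theta^\eps(t)|_{L^r}+|I|^{\frac12}|\partial_x\theta^\eps(t)-\phi'|_H.\qedhere
\]
\end{proof}

\begin{keyLem}\label{spike}
Let $\zeta=1-\psi$, where $\psi\in V$, $x\le\psi(x)\le2$ on $\Omega$, and $\psi=2$ on $[\frac12,1]$. Suppose that
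\begin{equation}\label{hcond}
(\eps/b)^{2/3}\le h\le10^{-4},\qquad b\,h^{3/2}\,|\{\psi\le2h\}|\le\eps/32 .
\end{equation}
Then $\phi'\ge bh/2$ on $\{\psi\le h/2\}$, and $|\phi|\le\Xi_\eps(1)$ on $\Omega$.
\end{keyLem}

\begin{proof}
We estimate $\int_\Omega\Xi_\eps(\zeta+h)\,dx$ by Lemma \ref{inv}. The set $\{\psi\le2h\}$ has measure at most $2h$, and the integrand there is at most $2bh+\eps/\sqrt h$. By \eqref{hcond}, this set contributes at most $\eps/(16\sqrt h)+\eps$. On the rest of $(0,\frac12)$ the integrand is at most $\Xi_\eps(1-\psi/2)\le\eps\sqrt{2/x}$, which contributes at most $2\eps$. On $[\frac12,1]$ it equals $-\Xi_\eps(1-h)\le-\eps/(4\sqrt h)$. Altogether,
\[
\int_\Omega\Xi_\eps(\zeta+h)\,dx\le3\eps-\frac{\eps}{16\sqrt h}<0 .
\]
Thus $\kappa>h$, and the first claim follows from \eqref{inv1}. Moreover $\phi'\ge-\Xi_\eps(1)$ on $\Omega$. Since $\phi$ vanishes at both ends, this gives the second claim.
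\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem \ref{M2} for $r>3/2$}]
For (II-A), take
\[
h:=\Bigl(\frac{\eps}{64b}\Bigr)^{2/7},\qquad\psi(x):=\min\bigl\{2,\ 4x+\min\{x/h,3h\}\bigr\},\qquad I:=[0,h^2/4].
\]
Then $|\psi'|_H\le4+\sqrt3$, so the controls $\bm c_\zeta$ stay in a fixed ball. Also $\{\psi\le2h\}\subset[0,2h^2]$. For small $\eps$, \eqref{hcond} therefore holds, and $I\subset\{\psi\le h/2\}$.

For (II-B), take
\[
\psi(x):=\min\Bigl\{2,\ 4x+\frac{\sqrt x}{1+|\log x|}\Bigr\}.
\]
This function is nondecreasing, belongs to $V$, and does not depend on $\eps$. As $d\downarrow0$, the length of the interval $\{\psi\le d\}$ is asymptotic to $4d^2|\log d|^2$. Hence \eqref{hcond} holds for small $\eps$ with $h:=c_*(\eps|\log\eps|^{-2})^{2/7}$, provided that $c_*>0$ is small. Let $I:=\{\psi\le h/2\}$, so that $|I|\ge ch^2|\log\eps|^2$.

In both cases, Key-Lemmas \ref{transfer} and \ref{spike} yield
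\[
\frac b2\,h|I|^{\frac12}\le C|I|^{\frac12-\frac1r}|\partial_x\theta^\eps|_{L^2(T/2,T;L^r)}+C\bigl(E_1+\Xi_\eps(1)\bigr).
\]
The left side is at least $c\,\eps^{4/7}|\log\eps|^{-1/7}$. The last term is $O(\eps^{2/3}|\log\eps|^{5/3})$ by Main Theorem \ref{M1} and Lemma \ref{inv}, so it can be absorbed. Consequently,
\[
E_r\ge|\partial_x\theta^\eps|_{L^2(T/2,T;L^r)}\ge c\,h|I|^{1/r}.
\]
The right side is at least $c\,\eps^{\gamma(r)}$ in the first case, and at least $c\,\eps^{\gamma(r)}|\log\eps|^{-\frac47+\frac6{7r}}$ in the second.
\end{proof}

\begin{proof}[\textbf{Proof of Main Theorem \ref{M2} for $r\le3/2$}]
For $n\in\mathbb N$, let $\zeta$ be the truncation of $2\sin(2\pi nx)$ at $\pm1$. By symmetry, $\kappa=0$. Hence $|\phi'|_{L^1(\Omega)}\ge\frac23\Xi_\eps(1)$ and $|\phi|\le\Xi_\eps(1)/n$. Now \eqref{tr}, with $I=\Omega$ and exponent $1$, gives
\[
\tfrac23\,\Xi_\eps(1)\le CE_1+C\,\Xi_\eps(1)/n,
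\]
where $C$ is independent of $n$. Fix $n\ge3C$. Then $E_r\ge E_1\ge c\,\eps^{2/3}$ for this one control, which proves both items.
\end{proof}

\section{Appendix}

Here we prove Theorem \ref{weak}. Constants depend only on $N$ and $T$, $\eps$ is small, and
\[
\ell:=7|\log\eps| .
\]
We multiply $a$ and $s$ by $\exp(-N^2t)/(2N)$. We then extend $e$ oddly, and $a$ and $s$ evenly, to $2$-periodic functions of $x\in\mathbb R$. With $a_*:=\exp(-N^2T)/(2N^2)$, we have for a.e.\ $t$
\begin{equation}\label{norm}
\begin{gathered}
a_*\le a\le\tfrac12,\qquad\partial_ta\le0,\qquad a\,\partial_te=\partial_xs,\\
s\sgn q\ge a_*|q|-\eps^2/q^2\quad\text{wherever }q\ne0 .
\end{gathered}
\end{equation}
The function $e$ is continuous on $[0,T]\times\mathbb R$, and
\begin{equation}\label{holder}
|e|\le N,\qquad|e(t,x)-e(t,x')|\le2N|x-x'|^{1/2}.
\end{equation}
For a.e.\ $t$, $q(t)$ is even and lies in $H^1_{\rm loc}(\mathbb R)$, so $e(t)\in C^1(\mathbb R)$. At such a time we write
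\[
\Theta_h(X):=\int_X|q|\min\{|q|,h\}\,dx .
\]
Our aim is the following estimate: for each $0<\lambda\le1$ there is $\mathcal D_\lambda\ge0$ on $(0,T)$ such that, for a.e.\ $t$ and all $h>0$,
\begin{equation}\label{goal}
\Theta_h(\Omega)\le\mathcal D_\lambda(t)+C\ell\lambda h,\qquad\int_0^T\mathcal D_\lambda\,dt\le\frac{C\eps^2\ell^3}{\lambda}.
\end{equation}
Subsection 6.1 treats one oscillation of $e$. Subsection 6.2 adds up oscillations, which may appear, merge and disappear in time.

\subsection{Auxiliary Lemmas on one interval}

Let $m,A>0$ satisfy
\begin{equation}\label{mA}
\log(1+m/A)\le\ell .
\end{equation}
For $0\le\mu\le1$, put $P(\mu):=\frac m\ell\int_0^\mu\log(1+m\tau/A)\,d\tau$. Then
\begin{equation}\label{P}
0\le P'(\mu)\le\min\Bigl\{m,\frac{m^2\mu}A\Bigr\},\qquad\frac1{P''(\mu)}=\ell\Bigl(\frac A{m^2}+\frac\mu m\Bigr).
\end{equation}
Let $w=\pm e+\text{const}$, and let $J$ be a compact interval with $|J|\le2$. For a level $y$, define
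\begin{equation}\label{B}
B(t,y):=\max_{0\le\varphi\le1}\Bigl\{\int_Ja\varphi\,(w-y)\,dx+P\Bigl(\int_Ja\varphi\,dx\Bigr)\Bigr\}.
\end{equation}
The maximum is over $\varphi\in L^\infty(J)$, and it is attained by weak-$*$ compactness. Finally, suppressing $t$, let
\[
\Psi_A(y;w,J):=\min\{1,B(t,y)/A\}.
\]
The convex term $P$ will force the maximizer to be a superlevel set with steep ends.

\begin{lemma}\label{basic}
At every time, the following hold.
\begin{itemize}
\item[\rm(p1)] $\int_Ja(w-y)^+dx\le B\le\int_Ja(w-y+m)^+dx$.
\item[\rm(p2)] If $J\cap\{w>y-m\}\subset J'$, then $\Psi_A(y;w,J)\le\Psi_A(y;w,J')$.
\item[\rm(p3)] Let $A=A_1:=a_*m^3/(16N^2)$ and $y\ge2m$. If $w<m$ at both ends of $J$ and $\max_Jw\ge y+m$, then $\Psi_A(y;w,J)=1$.
\end{itemize}
\end{lemma}

\begin{proof}
The bounds $0\le P'\le m$ give (p1). They also show that replacing $\varphi$ by $\varphi\chi_{\{w>y-m\}}$ does not decrease the expression in \eqref{B}, which gives (p2). In (p3), \eqref{holder} shows that $w\ge y+m/2$ within distance $m^2/(16N^2)$ of a maximum point. This neighbourhood contains neither end of $J$, so it lies in $J$. Hence $B\ge A_1$ by (p1).
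\end{proof}

\begin{lemma}\label{cell}
Let $I\subset[2m,99m]$ be an interval, and put
\[
\beta:=|\{x\in J:m\le w(t,x)\le200m\}| .
\]
The function $t\mapsto\int_I\Psi_A(y;w,J)\,dy$ is absolutely continuous. For a.e.\ $t$ at which $w<m$ at both ends of $J$, there is a number $\mathcal D\ge0$ with the following two properties.
\begin{itemize}
\item[\rm(I)] With $C_1:=24/a_*^2$,
\[
\frac d{dt}\int_I\Psi_A(y;w,J)\,dy+\frac{a_*}A\,\mathcal D\le C_1\frac{\eps^2\ell^2}{m^2}\,\beta .
\]
\item[\rm(II)] Suppose that $w\le200m$ on $J$. Let $X\subset J$ be a Borel set which $w$ maps injectively into $I$. Then
\[
\Theta_h(X)\le\mathcal D+C\frac{m^2}A\,\beta h\quad\text{for all }h>0 .
\]
\end{itemize}
\end{lemma}

\begin{proof}
For fixed $\varphi$, the time-derivative of the expression in \eqref{B} has an integrable majorant independent of $\varphi$ and $y\in I$. This gives the absolute continuity. By Fubini's theorem, we may restrict ourselves to times $t$ with these properties: \eqref{norm} holds and $e(t)\in C^1$; $a$ and $e$ are differentiable at $t$ as maps into $L^2(J)$; $B(\cdot,y)$ and $\Psi_A$ are differentiable at $t$ for a.e.\ $y$; and the derivative in (I) can be taken under the integral.

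\emph{The maximizers.} For each $y\in I$, choose a maximizer $\varphi$, and put
\[
\mu=\mu(y):=\int_Ja\varphi\,dx,\qquad k=k(y):=y-P'(\mu)\in[y-m,y].
\]
The function $B(t,\cdot)$ is convex, and $-\mu(y)$ is a subgradient. Hence $\mu$ is nonincreasing, $\partial_yB=-\mu$ a.e., and \eqref{expand} applies to $k(\cdot)$. For any competitor $\varphi'$ with $\mu':=\int_Ja\varphi'dx$, maximality says that
\begin{equation}\label{max}
P(\mu')-P(\mu)-P'(\mu)(\mu'-\mu)\le\int_Ja(\varphi-\varphi')(w-k)\,dx .
\end{equation}
For $\varphi'=\chi_{\{w>k\}}$ and $\varphi'=\chi_{\{w\ge k\}}$, the right side is nonpositive. By the strict convexity of $P$, both sides vanish and $\mu'=\mu$. Therefore $|J\cap\{w=k\}|=0$ and $\varphi=\chi_{\{w>k\}}$.

Next take $\varphi'=\chi_{\{w>k\pm\delta\}}$. The right side of \eqref{max} is at most $\delta|\mu'-\mu|$, and $\mu'\to\mu$ as $\delta\downarrow0$. So $|\mu'-\mu|\le(2+o(1))\delta/P''(\mu)$, and
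\[
\limsup_{\delta\downarrow0}\frac1{2\delta}\int_{J\cap\{|w-k|<\delta\}}a\,dx\le\frac2{P''(\mu)} .
\]
Since $k\ge m$, every point $x\in J$ with $w(x)=k$ is interior. It contributes at least $a(x)/|q(x)|$ to the left side, where $1/0=\infty$. Hence $q\ne0$ at all such points, and they are finite in number. For any level $k$, define
\[
\rho(k):=\sum\frac{a(x)}{|q(x)|},\qquad D(k):=\sum|q(x)|,
\]
with sums over the $x\in J$ such that $w(x)=k$ and $q(x)\ne0$. We have shown that
\begin{equation}\label{rho}
\rho(k(y))\le2\ell\Bigl(\frac A{m^2}+\frac{\mu(y)}m\Bigr).
\end{equation}

\emph{Proof of {\rm(I)}.} With $\varphi$ frozen, the expression in \eqref{B} touches $B(\cdot,y)$ from below at time $t$. Their derivatives therefore agree. By \eqref{norm}, for a.e.\ $y$,
\begin{align*}
\partial_tB&=\int_J\partial_ta\,(w-k)^+dx+\int_{J\cap\{w>k\}}a\,\partial_tw\,dx\\
&\le-\sum_{x\in J:\,w(x)=k}s\sgn q\ \le\ -a_*D(k)+\frac{\eps^2}{a_*^2}\rho(k)^2 .
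\end{align*}
Let $Y:=\{y\in I:B<A\}$, which is an interval, and put $\mathcal D:=\int_YD(k(y))\,dy$. For a.e.\ $y\notin Y$ we have $\partial_t\Psi_A=0$, because $\Psi_A$ takes its largest possible value. So (I) follows once we prove
\begin{equation}\label{rho2}
\int_Y\rho(k(y))^2dy\le24\,\ell^2A\beta/m^2 .
\end{equation}
We use three bounds:
\[
\int_I\rho(k(y))\,dy\le\beta,\qquad\int_Y\mu\,dy\le A,\qquad\mu\le\beta+\frac Am\ \text{ on }Y .
\]
The first follows from \eqref{expand} and \eqref{area}, since $m\le k(y)\le99m$. The second follows from $\partial_yB=-\mu$. The third holds because (p1) gives $m\int_{J\cap\{w>200m\}}a\,dx<A$ on $Y$.

Where $\mu\le2A/m$, \eqref{rho} gives $\rho\le6\ell A/m^2$. This part of $Y$ contributes at most $6\ell A\beta/m^2$ to \eqref{rho2}. On the rest of $Y$ we have $\mu\le2\beta$ and $\rho\le3\ell\mu/m$, so $\rho^2\le18\ell^2\beta\mu/m^2$. That part contributes at most $18\ell^2A\beta/m^2$. This proves \eqref{rho2}.

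\emph{Proof of {\rm(II)}.} By \eqref{area} and injectivity, $\Theta_h(X)=\int_Id(k)\,dk$ for a Borel function $d$ with $0\le d\le\min\{D,h\}$. If $200m\beta\ge A$, the bound $\Theta_h(X)\le99mh$ suffices. Otherwise (p1) gives $B\le200m\beta<A$, so $Y=I$. Also $\mu\le\beta$, so $0\le y-k(y)\le m^2\beta/A$ by \eqref{P}. Then \eqref{expand}, applied to $(h-d)\chi_I$, gives
\[
\int_I(h-d(k))\,dk\ge\int_{\{y\in I:\,k(y)\in I\}}\bigl(h-d(k(y))\bigr)dy\ge h\Bigl(|I|-\frac{m^2\beta}A\Bigr)-\mathcal D .
\]
This is (II).
\end{proof}

\subsection{Proof of Theorem \ref{weak}}

\paragraph{\underline{Step 1: the scale of a point.}}
Fix a time with $q(t)\in H^1_{\rm loc}(\mathbb R)$, and let $q(x)<0$. For dyadic $R$, call $x$ \emph{$R$-clean} if there are $x_2<x<x_3$ such that
\begin{equation}\label{clean}
\begin{cases}
e(x_2)=e(x)+R,&e>e(x)-R/2\ \text{ on }[x_2,x],\\
e(x_3)=e(x)-R,&e<e(x)+R/2\ \text{ on }[x,x_3].
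\end{cases}
\end{equation}
This holds for all small $R$ and fails for $R>2N$. Let $R(x)$ be the largest dyadic $R$ such that $x$ is $R'$-clean for every dyadic $R'\le R$. With $R=R(x)$, call $x$ a \emph{cap point} if there is also $x_1<x$ such that
\begin{equation}\label{cap}
e(x_1)=e(x)-R,\qquad e<e(x)+2R\ \text{ on }[x_1,x].
\end{equation}
Necessarily $x_1<x_2$. For fixed $R$, each of \eqref{clean} and \eqref{cap} defines a $\sigma$-compact set of points $x$, so all the sets used below are Borel.

We claim that \emph{if $q(x)<0$, then $x$ or $-x$ is a cap point.} Let $R=R(x)$. By periodicity, there is a nearest point $z<x$ with $e(z)=e(x)-R$, and a nearest point $z'>x$ with $e(z')=e(x)+R$. If $e$ reached $e(x)+2R$ on $[z,x]$ and $e(x)-2R$ on $[x,z']$, then $x$ would be $2R$-clean. So one of these fails. If the first fails, $x$ is a cap point. If the second fails, $-x$ is a cap point, because $e$ is odd and hence $R(-x)=R(x)$.

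Cap points of very small scale are harmless. Let $x$ be a cap point, and let $z\in(x_1,x)$ be the nearest zero of $q$ on its left. Then $\int_z^x|q|<2R(x)$ and $x-z\le2$, so
\begin{equation}\label{small}
|q(x)|^3\le\Bigl(\frac32\int_z^x|q|^{1/2}|\partial_xq|\Bigr)^2\le9R(x)\,|\partial_xq|_H^2 .
\end{equation}

\paragraph{\underline{Step 2: a Lyapunov functional for one band of levels.}}
Fix $0<\lambda\le1$, a dyadic $R\in[\eps^3,2N]$ and $j\in\mathbb Z$. Put
\[
m:=R/64,\qquad w:=e-jm,\qquad A_2:=m^2/\lambda,
\]
and let $A_1$ be as in (p3). Both $m/A_1$ and $m/A_2$ are at most $C\eps^{-6}$, so \eqref{mA} holds for small $\eps$. For an interval $J$, define three scores:
\begin{align*}
\mathsf S^-(J)&:=\frac1m\int_{2m}^{26m}\Psi_{A_1}(y;-w,J)\,dy\in[0,24],\\
\mathsf S^+(J)&:=\frac1m\int_{68m}^{92m}\Psi_{A_1}(y;w,J)\,dy\in[0,24],\\
\mathsf S^\circ(J)&:=\frac1m\int_{33m}^{34m}\Psi_{A_2}(y;w,J)\,dy\in[0,1].
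\end{align*}
The first two detect valleys and peaks. The third supplies the dissipation that we need.

Choose a grid $n^{-1}\mathbb Z$ so fine that, at every time, $w$ oscillates by less than $m/4$ on each grid interval. A \emph{cut} at time $t$ is a grid point where $|w(t)|<m$. Cuts are found by the following rule.
\begin{itemize}
\item[$(\star)$] If $w(z)>m/2$ and $w(z')<-m$, there is a grid point $\xi$ strictly between $z$ and $z'$ such that $|w(\xi)|\le m/2$, and $w>0$ from $z$ to $\xi$. The same holds for $-w$.
\end{itemize}
Indeed, walk from $z$ towards $z'$, and stop at the first grid point where $w\le m/2$.

By (p2), all three scores are nondecreasing in $J$. Moreover, $\mathsf S^-$, $\mathsf S^+$ and $\mathsf S^\circ$ depend only on the part of $J$ where $w<-m$, $w>67m$ and $w>32m$, respectively. By (p1), each vanishes if that part is empty. If the ends of $J$ are cuts, then (p1) and (p3) give
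\begin{equation}\label{scores}
\begin{aligned}
\max_Jw\ge93m&\ \Rightarrow\ \mathsf S^+=24,&\qquad\min_Jw\le-27m&\ \Rightarrow\ \mathsf S^-=24,\\
\min_Jw\le-7m&\ \Rightarrow\ \mathsf S^-\ge4,&\qquad\min_Jw>-24m&\ \Rightarrow\ \mathsf S^-<23 .
\end{aligned}
\end{equation}

A \emph{pattern} $\pi$ is a $2$-periodic tiling of $\mathbb R$ by compact intervals with ends on the grid. These intervals are called \emph{cells}, and they are labelled alternately positive and negative, with $2$-periodic labels. The score of $\pi$ is the following sum over one period:
\[
\mathsf S_\pi(t):=\sum_{J\text{ positive}}\bigl(\mathsf S^+(J)+\mathsf S^\circ(J)-26\bigr)+\sum_{J\text{ negative}}\mathsf S^-(J).
\]
We also allow the empty pattern, with score $0$. There are finitely many patterns, and each $\mathsf S_\pi$ is absolutely continuous. A pattern is \emph{admissible} at time $t$ if all ends of its cells are cuts. Let $F(t)\ge0$ be the largest score of an admissible pattern, and call the maximizers \emph{optimal}. An optimal pattern has two properties.
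\begin{itemize}
\item[(o1)] Each positive cell contains a point where $w>67m$. Each negative cell contains a point where $w<-m$.
\item[(o2)] No positive cell contains points $z_1<z_2<z_3$ with $w(z_1),w(z_3)\ge93m$ and $w(z_2)\le-27m$.
\end{itemize}

To prove (o1), merge an offending cell with its two neighbours. If the cell is negative, its own term is $0$, and the merger removes the term of one positive cell, which is at most $-1$. If the cell is positive, the merger removes its term, which is at most $-25$, and loses at most $24$ from one negative cell. In both cases the score increases. If there are only two cells per period, the same numbers show that the empty pattern is better.

To prove (o2), use $(\star)$ to insert a negative cell around $z_2$. This replaces a term which is at most $-1$ by terms whose sum is at least $2(24-26)+24$.

Since $w(0)$ is constant, (o1) gives $F(0)=0$. We next show that $F$ is absolutely continuous. Suppose that an optimal pattern has a cut where $w>m/2$. By (o1) and $(\star)$, we can move this cut into the adjacent negative cell, across a region where $w>0$, until $|w|\le m/2$. No score decreases, so the pattern stays optimal. Cuts where $w<-m/2$ are treated symmetrically. Thus at each time some optimal pattern has $|w|\le m/2$ at all its cuts. By the uniform continuity of $w$, it stays admissible within a time distance $\tau>0$ independent of $t$. Therefore
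\[
|F(t)-F(t')|\le\sum_\pi|\mathsf S_\pi(t)-\mathsf S_\pi(t')|\quad\text{for }|t-t'|\le\tau,
\]
which proves the absolute continuity. Finally, if $\pi$ is optimal at $t$, then it is admissible near $t$, and $\mathsf S_\pi$ touches $F$ from below. Hence, for a.e.\ $t$,
\begin{equation}\label{Fprime}
F'(t)=\mathsf S_\pi'(t)\quad\text{for every pattern $\pi$ optimal at }t .
\end{equation}

\paragraph{\underline{Step 3: an optimal pattern isolates the cap points.}}
Fix $t$ as in Step 1. Let $X_{R,j}$ be the set of cap points $x$ with $R(x)=R$ and $33m\le w(x)<34m$. Among the optimal patterns, choose one whose positive cells have the largest total length per period. We claim:
\begin{itemize}
\item[(a)] each $x\in X_{R,j}$ lies in a positive cell $J$;
\item[(b)] $w\le200m$ on this cell;
\item[(c)] $w$ is injective on $X_{R,j}\cap J$.
\end{itemize}
For $x\in X_{R,j}$, the points $x_1<x_2<x<x_3$ of Step 1 satisfy
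\begin{equation}\label{shape}
\begin{gathered}
w(x_1),\,w(x_3)<-30m,\qquad w(x_2)\ge97m,\\
w>m\text{ on }[x_2,x],\quad w<66m\text{ on }[x,x_3],\quad w<162m\text{ on }[x_1,x_3].
\end{gathered}
\end{equation}

\emph{Proof of {\rm(a)}.} By $(\star)$, some admissible pattern with two cells per period has $x_2$ in a positive cell and $x_3$ in a negative one. Its score is at least $22$, so the chosen pattern is not empty. As $[x_2,x]$ contains no cut, it lies inside one cell $J=[\xi,\xi']$. Suppose that $J$ is negative, and let $J^+$ be the next cell on its right.

By $(\star)$, there is a cut $\xi_1\in(x,x_3)$ with $w>0$ on $[x_2,\xi_1]$. If $\xi'>x_3$, put $\xi_2:=\xi'$. Otherwise, note that by (o1) the cell $J^+$ contains a point where $w>67m$, and this point lies to the right of $x_3$. Then $(\star)$ gives a cut $\xi_2>x_3$ inside $J^+$ with $w<0$ on $[x_3,\xi_2]$. In either case $\mathsf S^-([\xi_1,\xi_2])=24$. Also, moving the left end of $J^+$ to $\xi_2$ removes only points where $w<66m$. This preserves $\mathsf S^+(J^+)$, so it costs at most $1$. We now make three comparisons, each performed periodically.

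First, replace the cuts $\xi,\xi'$ by $\xi_1,\xi_2$. The score changes by at least $24-\mathsf S^-(J)-1$. By optimality $\mathsf S^-(J)\ge23$, and so $\min_Jw\le-24m$ by \eqref{scores}.

Second, suppose that $w\le-7m$ at some point of $[\xi,x_2]$. Take a cut $\xi_0$ between that point and $x_2$, and replace $\xi,\xi'$ by $\xi,\xi_0,\xi_1,\xi_2$. The new cells $[\xi,\xi_0]$, $[\xi_0,\xi_1]$ and $[\xi_1,\xi_2]$ contribute at least $4$, $-2$ and $24$. So the score increases by at least $26-\mathsf S^-(J)-1\ge1$, which is impossible. Hence $w>-7m$ on $[\xi,\xi_1]$, and the minimum of $w$ on $J$ is attained in $(\xi_1,\xi')$.

Third, replace $\xi$ alone by $\xi_1$. For $y\le23m$, the integrand of $\mathsf S^-([\xi_1,\xi'])$ equals $1$ by (p3). For $y\ge8m$, it is at least the integrand of $\mathsf S^-(J)$ by (p2). So the score does not decrease, while the positive cells become longer. This contradicts the choice of the pattern, and (a) follows.

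\emph{Proof of {\rm(b)}.} The cell $J$ contains $x_2$. A point of $J$ where $w>200m$ would lie outside $[x_1,x_3]$. Then $x_1$ or $x_3$ would separate it from $x_2$, contrary to (o2).

\emph{Proof of {\rm(c)}.} Suppose that $x<\tilde x$ both lie in $X_{R,j}\cap J$, with $e(x)=e(\tilde x)$. Put $d^\pm:=\max_{[x,\tilde x]}\pm(e-e(x))$. Both numbers are positive, since $q<0$ at $x$ and $\tilde x$.

Assume that $d^-<R$. Choose a dyadic $R'\le R$ with $R'/2\le d^-<R'$. The point $x$ is $R'$-clean, and the corresponding point $x_3$ lies beyond $\tilde x$. Hence $d^+<R'/2\le d^-$. In particular $d^+<R$, and the mirror argument at $\tilde x$ gives $d^-<d^+$, a contradiction.

So $d^-\ge R$, and $w(z)<-30m$ for some $z\in(x,\tilde x)$. By \eqref{shape}, the point $\tilde x_2$ belonging to $\tilde x$ lies in $(z,\tilde x)$. The triple $x_2<z<\tilde x_2$ contradicts (o2). This proves (c).

\paragraph{\underline{Step 4: proof of \eqref{goal}.}}
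Let $\beta_{R,j}(t):=|\{x\in(-1,1):|w(t,x)|\le200m\}|$. For a.e.\ $t$, apply Lemma \ref{cell} (I) to every score in the pattern of Step 3. Let $\mathcal D_J$ be the number $\mathcal D$ belonging to $\mathsf S^\circ(J)$, and discard the other ones. By \eqref{Fprime},
\[
0\le\sum_{J\text{ positive}}\mathcal D_J\le\mathcal D_{R,j}(t):=\frac{3C_1\eps^2\ell^2\beta_{R,j}(t)-m^3F'(t)}{a_*\lambda}.
\]
By (a)--(c) and Lemma \ref{cell} (II),
\begin{equation}\label{band}
\Theta_h\bigl(X_{R,j}\cap(-1,1)\bigr)\le\mathcal D_{R,j}(t)+C\lambda h\,\beta_{R,j}(t)\quad\text{for all }h>0 .
\end{equation}
The function $\mathcal D_{R,j}$ does not depend on the chosen pattern, and it is measurable. Since $F(T)\ge0=F(0)$,
\[
\int_0^T\mathcal D_{R,j}\,dt\le\frac{C\eps^2\ell^2}\lambda\int_0^T\beta_{R,j}\,dt .
\]
For each $R$ we have $\sum_j\beta_{R,j}\le802$, and there are at most $C\ell$ values of $R$. The sets $X_{R,j}$ contain all cap points with $R(x)\ge\eps^3$. At the remaining cap points, \eqref{small} gives $q^2\le C\eps^2|\partial_xq|_H^{4/3}$, and the time integral of this bound is at most $C\eps^2$.

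Summing \eqref{band} therefore proves \eqref{goal} with $\Omega$ replaced by the set of cap points in $(-1,1)$. By the claim in Step 1 and the evenness of $q$, it then holds for $\Omega\cap\{q<0\}$. The pair $[-e,-s]$ satisfies the same hypotheses, which covers $\Omega\cap\{q>0\}$. This proves \eqref{goal}.

\paragraph{\underline{Step 5: the choice of $\lambda$.}}
Define
\[
\omega_0(t)^2:=\eps^2+\ell\sum_{\lambda\in[\eps^3,1]\text{ dyadic}}\lambda\,\mathcal D_\lambda(t).
\]
By \eqref{goal}, $|\omega_0|_{L^2(0,T)}\le C\eps\ell^{5/2}$. Moreover, for a.e.\ $t$, all $h>0$ and all $\lambda$ in the sum,
\[
\Theta_h(\Omega)\le\frac{\omega_0^2}{\ell\lambda}+C\ell\lambda h .
\]
We claim that $\Theta_h(\Omega)\le C\omega_0\sqrt h$. Put $\lambda_*:=\omega_0/(\ell\sqrt h)$.
\begin{itemize}
\item If $\eps^3\le\lambda_*\le1$, take the dyadic $\lambda\in[\lambda_*,2\lambda_*)$.
\item If $\lambda_*>1$, then $\sqrt h\le\omega_0$, and $\Theta_h(\Omega)\le Nh\le N\omega_0\sqrt h$.
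\item If $\lambda_*<\eps^3$, then $\omega_0\sqrt h\ge1/(\ell\eps)\ge1$, while $\Theta_h(\Omega)\le N^2$.
\end{itemize}
This proves the claim. Since $h^2|\Omega\cap\{|q|>h\}|\le\Theta_h(\Omega)$, estimate \eqref{weaktype} holds with $\omega:=C\omega_0$, where $C\ge1$. The proof of Theorem \ref{weak} is complete. \qed

\end{document}
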